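# Singular Subspace Perturbation and Grade-of-Membership Estimation for High-dimensional Data with Arbitrarily Dependent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Entrywise guarantees for spectral estimation in grade-of-membership (GoM) models rest on two-to-infinity bounds for singular subspaces. Chen, Huang and Gu (2024) proved such bounds when each subject's noise splits into small independent blocks. We remove the blocks. Subjects remain independent, but a subject's noise may be any sub-Gaussian vector or any sum of independent bounded vectors. In the block case, our theorem implies all three of their bounds, needs a weaker signal, and involves no condition number. Without blocks, the right singular subspace acquires a new error term, governed by the fluctuation of quadratic forms of the noise. This term is sharp, and it can be of constant order even for bounded, uncorrelated noise. We give a sample-splitting estimator that eliminates it under the same signal condition, together with a minimax lower bound. For GoM models with $M$ categories per item, the required numbers of subjects and items both fall by a factor $M^2$.

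## 1 Introduction

Surveys, genotype panels and single-cell experiments record many variables on each of many subjects. The GoM model (Woodbury et al., 1978; Erosheva et al., 2007) describes each subject as a convex combination of $K$ extreme profiles. The expected data matrix then has low rank, so the parameters can be estimated from a singular value decomposition (SVD). Uniform guarantees require control of every row of the singular vector matrices.

The main obstacle is that a subject's responses stay dependent given the memberships. Chen et al. (2024) handled this when the items form independent blocks of size at most $M$. Their proof leaves out one block at a time, so the blocks must exist and be small. Overlapping linkage windows, a fixed sequencing depth, or a subject's response style can each merge all items into one block. Even when small blocks exist, their size may greatly overstate the dependence.

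We prove a perturbation theorem in which dependence enters through moments of the noise, with no reference to a partition. It contains the main theorem of Chen et al. (2024) and sharpens its bounds. It also reveals a way in which the SVD can fail: an item that predicts the noise level of the other items can attract a constant share of a right singular vector, although it is uncorrelated with all of them. A different spectral estimator avoids this failure. For sub-Gaussian rows, its error depends only on their tails and covariances.

Section 2 reviews the existing theorem and states our noise model. Section 3 describes the estimators. Section 4 presents the error bounds and their sharpness, and Section 5 discusses limitations. The Supplementary Material gives the proofs.

## 2 Motivation and Model Setup

### 2.1 Generalized-GoM Models and the Existing Theory

We observe $R=R^*+E\in\mathbb R^{N\times J}$, where $R^*$ is deterministic of rank $K$. In a generalized-GoM model, $R^*=\Pi^*\Theta^{*\top}$, and the rows of $\Pi^*\in\mathbb R^{N\times K}$ are probability vectors. The perturbation results do not use this factorization.

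Let $R^*=U^*\Lambda^*V^{*\top}$ be the SVD, with singular values $\sigma_1^*\ge\dots\ge\sigma_K^*>0$. Let $\widehat R=U\Lambda V^\top$ be the top-$K$ SVD of $R$. Write $\|\cdot\|_{2,\infty}$ for the largest row norm, and put

$$
d=N\vee J\ge 3,\quad \ell=\log d,\quad \kappa^*=\sigma_1^*/\sigma_K^*,\quad u=\|U^*\|_{2,\infty},\quad v=\|V^*\|_{2,\infty}.
$$

The incoherence degrees are $\mu_1=Nu^2/K\ge1$ and $\mu_2=Jv^2/K\ge1$.

Chen et al. (2024) assume independent centered rows, each made of $L$ independent blocks of size at most $M$. The entries are bounded by $B$, or agree with high probability with such entries. Let $\sigma^2$ be the largest entry variance and $\tilde\sigma^2$ the largest norm of a row covariance. They require $K\ll N\wedge L$, $ML\asymp J$, and

$$
\sigma_K^*\ge\sigma_K(\Pi^*)\sigma_K(\Theta^*)\gtrsim\kappa^*\sigma(M\sqrt N+\sqrt J),\tag{1}
$$

$$
MB\ell^2(u\vee v)\lesssim\sigma.\tag{2}
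$$

As in their proof, the constant in (1) is taken large and $B\ge\sigma$. Their Theorem 1 bounds $\|UU^\top U^*-U^*\|_{2,\infty}$, $\|VV^\top V^*-V^*\|_{2,\infty}$ and $\|\widehat R-R^*\|_\infty$, with probability $1-O(d^{-10})$, by constant multiples of

$$
\begin{aligned}
\xi_1&=\frac{\tilde\sigma\sqrt{N\ell}}{\sigma_K^*}u+\frac{\kappa^*\sigma^2J}{\sigma_K^{*2}}u+\frac{\sigma MB\ell\sqrt{MN+J}}{\sigma_K^{*2}}v,\\
\xi_2&=\frac{\sigma\sqrt{J\ell}}{\sigma_K^*}v+\frac{\kappa^*\sigma^2MN}{\sigma_K^{*2}}v+\frac{\sigma B\ell\sqrt{MN+J}}{\sigma_K^{*2}}u,\\
\xi_3&=\kappa^*\sigma\ell\sqrt{MN+J}\,uv+B\ell(Mv^2+u^2).
\end{aligned}
$$

### 2.2 Noise without Blocks and Our Assumptions

Write $E_i$ for the $i$th row of $E$.

**Assumption 1 (Independent Rows with General Dependence).** The rows of $E$ are independent and centered. For numbers $0<\sigma\le\tilde\sigma\le\bar\sigma$, we have $\operatorname{Var}(E_{ij})\le\sigma^2$ and $\|\operatorname{Cov}(E_i)\|\le\tilde\sigma^2$. In addition, one of the following holds for all $i,j$.

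**(a)** For all $q\ge2$, unit vectors $y$, and symmetric $Q$ with $\|Q\|\le1$,

$$
\|E_{ij}\|_{L^q}\le\sigma\sqrt q,\qquad \|E_iy\|_{L^q}\le\tilde\sigma\sqrt q,
$$

$$
\sum_{j'}|\operatorname{Cov}(E_{ij},E_{ij'})|\le\bar\sigma^2,\qquad \operatorname{Var}(E_iQE_i^\top)\le\tau^2.
$$

In this case set $b=0$ and $\rho=\bar\sigma\sqrt N+\tilde\sigma\sqrt J$.

**(b)** $E_i=\sum_l Z_{il}$ is a finite sum of independent centered vectors, with

$$
\|Z_{il}\|_1\le b,\qquad \sum_l\mathbb E\big[|(Z_{il})_j|\,\|Z_{il}\|_1\big]\le\bar\sigma^2.
$$

In this case set $\tau=0$ and $\rho=\bar\sigma\sqrt N+\sigma\sqrt J$.

Part (a) imposes no independence within a row. We call $\tau$ the *volatility*. Its definition places no restriction on the noise, because $\tau=4\sigma^2J$ is always admissible.

Part (b) accommodates sparse data, and the supports of the summands may overlap. The block model satisfies it with $b=MB$ and $\bar\sigma^2=M\sigma^2$. One-hot encoded categorical responses and multinomial counts satisfy it with $b=2$, whatever the number of categories.

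Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\kappa(\cdot)$ is the condition number. We write $\operatorname{dist}(A,A')=\min_O\|AO-A'\|_{2,\infty}$, where $O$ ranges over orthogonal matrices. Unless stated otherwise, the constants $c$, $C$ and those in $\lesssim$ depend at most on $C_1$ in Assumption 2 below.

## 3 Spectral Methods for Parameter Estimation

Suppose that every profile has a pure subject, so that $\Pi^*_{S,:}=I_K$ for some index vector $S$. The estimator of Chen et al. (2024) applies the successive projection algorithm (SPA; Gillis and Vavasis, 2013) to the rows of $U$. With $\widehat S$ the selected indices, it returns

$$
\widehat\Pi=U(U_{\widehat S,:})^{-1},\qquad \widehat\Theta=(\widehat R_{\widehat S,:})^\top.\tag{3}
$$

We analyze (3) as it stands. For noise with large volatility, we also introduce replacements for $V$ and $\widehat R$.

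**Algorithm 1 (Sample-splitting Spectral Method).** *Input:* $R$ and $K$.

1. Assign the rows independently and uniformly to folds $I_1,I_2,I_3$.
2. Let $W_0$ contain the top $K$ right singular vectors of $R_{I_1,:}$.
3. Let $W$ minimize $\|W\|_{2,\infty}$ subject to $\|W-W_0\|\le1/4$.
4. Let $\widetilde V$ be an orthonormal basis of the range of $R_{I_2,:}^\top R_{I_2,:}W$, and set $\widetilde R_{I_3,:}=R_{I_3,:}\widetilde V\widetilde V^\top$.
5. Permute the folds cyclically to fill the other rows of $\widetilde R$.

*Output:* $\widetilde R$ and the first $\widetilde V$.

Step 3 is a convex program, and no noise parameter needs to be known. Making an initializer incoherent and then using fresh samples is a device from matrix completion (Jain et al., 2013). Here it removes a bias caused by dependence.

## 4 Uniform Error Bounds for Subspaces and Parameters

### 4.1 $\ell_{2,\infty}$ Perturbation Theory without Blocks

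**Assumption 2.** We have $(\sigma+b)\ell^2\le C_1\sigma\sqrt N$ and $\sigma_K^*\ge C_0\rho$. Here $C_1$ is any fixed constant, and $C_0$ is sufficiently large given $C_1$.

This assumption does not restrict $\kappa^*$, $\mu_1$ or $\mu_2$. Define

$$
\alpha=\tilde\sigma\sqrt{K+\ell}+b\ell^2v,\qquad \gamma=(\sigma+\tilde\sigma v)\sqrt{K+\ell}+(\sigma+b)\ell^2u,
$$

$$
\eta_1(\lambda)=\frac\alpha\lambda+\frac{\rho^2}{\lambda^2}u,\qquad
\eta_2(\lambda)=\frac\gamma\lambda+\frac{\rho^2}{\lambda^2}v+\frac{\sigma\tau\sqrt N}{\lambda^3},
$$

$$
\eta_3(\lambda)=\lambda\{v\,\eta_1(\lambda)+u\,\eta_2(\lambda)+\eta_1(\lambda)\eta_2(\lambda)\}.
$$

We abbreviate $\eta_k=\eta_k(\sigma_K^*)$.

**Theorem 1 (Two-to-infinity Perturbation under General Within-row Dependence).** *Under Assumptions 1 and 2, with probability $1-O(d^{-10})$,*

$$
\|UU^\top U^*-U^*\|_{2,\infty}\lesssim\eta_1,\qquad
\|VV^\top V^*-V^*\|_{2,\infty}\lesssim\eta_2,\qquad
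\|\widehat R-R^*\|_\infty\lesssim\eta_3.
$$

*The first two bounds also hold for $\operatorname{dist}(U,U^*)$ and $\operatorname{dist}(V,V^*)$.*

**Corollary 1 (Block Dependence).** *Consider the block model of Section 2.1. Suppose that (2) holds and that $\sigma_K^*\ge C\sigma\sqrt{MN+J}$ for a large $C$. Then the conclusions of Theorem 1 hold with*

$$
\eta_1\lesssim\frac{\tilde\sigma\sqrt{K+\ell}}{\sigma_K^*}+\frac{\sigma^2(MN+J)}{\sigma_K^{*2}}u,\qquad
\eta_2\lesssim\frac{\sigma\sqrt{K+\ell}}{\sigma_K^*}+\frac{\sigma^2(MN+J)}{\sigma_K^{*2}}v,
$$

*and $\eta_3\lesssim\xi_3/\kappa^*$. If (1) also holds, then $\eta_1\lesssim\xi_1$ and $\eta_2\lesssim\xi_2$.*

Thus $\kappa^*$ disappears from both the hypothesis and the bounds, and $M\sqrt N$ in (1) becomes $\sqrt{MN}$. The leading factors $\sqrt{\mu_1K\ell}$ and $\sqrt{\mu_2K\ell}$ become $\sqrt{K+\ell}$. Theorem 1 gains more when $\bar\sigma^2\ll M\sigma^2$, as in Section 4.4.

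**Remark 1.** The volatility term in $\eta_2$ is dominated by the first term whenever $\tau\sqrt N\lesssim\sigma_K^{*2}$. This holds for every noise in Assumption 1(a) once $\sigma_K^{*2}\gtrsim\sigma^2J\sqrt N$. It holds throughout Assumption 2 if $\tau\lesssim\tilde\sigma^2\sqrt J$. For $\|Q\|\le1$, the cumulant expansion gives

$$
\operatorname{Var}(E_iQE_i^\top)\le2\tilde\sigma^4J+\sum_{j_1,\dots,j_4}|\operatorname{cum}(E_{ij_1},\dots,E_{ij_4})|.
$$

The latter case therefore includes Gaussian rows. With $\tilde\sigma\asymp1$, it also includes bounded rows whose dependency graph has bounded degree, even if that graph is connected.

**Remark 2.** Entrywise estimation needs neither the rank nor a lower bound on the signal. Keep only the singular values of $R$ above a suitable constant multiple of $\rho$. Under Assumption 1 and the first inequality of Assumption 2, the entrywise error is $O(\eta_3(\rho))$ with probability $1-O(d^{-10})$. In the block model this is $O(\xi_3/\kappa^*)$ under (2) alone.

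We now compare with other work on dependent noise. Agterberg et al. (2022) and Fan et al. (2024) treat rows that are linear images of independent variables, and Choi and Yuan (2024) use a leave-neighbor-out argument. The closest result is that of Fan et al. (2024), whose bounds are already free of the condition number. For rows $Z_i\Sigma^{1/2}$, their bound for the loading subspace requires, in our scaling, $\sigma_K^*\gtrsim\|\Sigma^{1/2}\|_{\infty\to\infty}\sqrt{d\log d}$. Assumption 2 requires only $\sigma_K^*\gtrsim\|\Sigma\|_{\infty\to\infty}^{1/2}\sqrt d$, and Theorem 1 does not need the linear structure. They also obtain distributional results, which we do not pursue.

Local laws for nonlinearly dependent coordinates are proved by Wang et al. (2024), Fan et al. (2026), and Ma and Misiakiewicz (2026). These works assume that quadratic forms concentrate, which excludes the large-volatility regime studied next. Liu et al. (2026) identify a different eigenvector bias, caused by unequal variances of independent entries.

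Our proof uses the Neumann expansion of eigenvectors (Eldridge et al., 2018; Cape et al., 2019) and the martingale treatment of resolvents from random matrix theory (Bai and Silverstein, 2010). We never leave out a column. Instead, row deletions alone give a self-bounding moment inequality for each column coordinate of the resolvent.

### 4.2 Sharpness and Removal of the Volatility Term

Let $\zeta_{ij}$ be independent uniform signs, and let $J^{-1/2}\le\varepsilon\le1$. Consider

$$
E_{i1}=\zeta_{i1},\qquad E_{ij}=\sqrt{1+\varepsilon\zeta_{i1}}\,\zeta_{ij}\quad(j\ge2).\tag{4}
$$

These entries are bounded and uncorrelated, with unit variance. Take $K=1$, $\sigma_1^*=s$, $U^*=N^{-1/2}(1,\dots,1)^\top$ and $V^*=(J-1)^{-1/2}(0,1,\dots,1)^\top$.

**Theorem 2 (The Volatility Term Is Sharp).** *The noise (4) satisfies Assumption 1(a) with $\sigma=\tilde\sigma=\bar\sigma=3$ and $\tau\asymp\varepsilon J$. Under Assumption 2, with probability at least $0.9-O(d^{-10})$,*

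$$
\|VV^\top V^*-V^*\|_{2,\infty}\ge c\,\frac{\tau\sqrt N}{s^3}-C\Big(\frac\gamma s+\frac{\rho^2}{s^2}v\Big).
$$

In this family, the third term of $\eta_2$ is attained whenever it dominates the other two. For $N=J$, $\varepsilon=1$ and $s=C_0\rho$, the error is of constant order. Independent signs have the same covariance and give error $O(\sqrt{\log N/N})$. Algorithm 1 recovers this smaller rate.

**Theorem 3 (Estimation without a Volatility Condition).** *Suppose that Assumption 1(a) holds with any $\tau$, that $\sigma_K^*\ge C_0\rho$, and that $u^2\le1/(300\ell)$. Put*

$$
\eta_2^\circ=\frac{(\sigma+\tilde\sigma v)\sqrt{K+\ell}}{\sigma_K^*}+\frac{\rho^2}{\sigma_K^{*2}}v,\qquad
\eta_3^\circ=\sigma_K^*(v\eta_1+u\eta_2^\circ+\eta_1\eta_2^\circ).
$$

*With probability $1-O(d^{-10})$, Algorithm 1 satisfies*

$$
\|\widetilde V\widetilde V^\top V^*-V^*\|_{2,\infty}+\operatorname{dist}(\widetilde V,V^*)\lesssim\eta_2^\circ,\qquad
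\|\widetilde R-R^*\|_\infty\lesssim\eta_3^\circ.
$$

For a lower bound, let $\mathcal P$ be the class of rank-$K$ models with $\sigma_K^*\ge s$, $u^2\le1/(300\ell)$ and $v\le v_0$, whose noise satisfies Assumption 1(a) with $\tilde\sigma=\bar\sigma=\sigma$ and any $\tau$.

**Theorem 4 (Minimax Lower Bound).** *Suppose that $4\sqrt{K/J}\le v_0\le1$, and that $N\ge C\ell(K+\ell)$, $J\ge C$ and $s\ge C\sigma(\sqrt N+\sqrt J)$ for a large $C$. Then*

$$
\inf_{\widehat V}\sup_{\mathcal P}\mathbb P\left(\operatorname{dist}(\widehat V,V^*)\ge c\min\Big\{v_0,\ \frac{\sigma\sqrt{K+\log J}}s+\frac{\sigma^2N}{s^2}v_0\Big\}\right)\ge\frac13.
$$

Any fixed basis with row norms at most $v_0$ has error at most $2v_0$. Theorems 3 and 4 therefore determine the minimax rate up to constants when $\log N\lesssim\log J$ and either $J\lesssim N$ or $Jv_0^2\lesssim K+\ell$. The SVD can miss this rate by a polynomial factor.

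### 4.3 Uniform Consistency of the GoM Estimators

**Theorem 5.** *Consider a generalized-GoM model with $K\ge2$ and a pure subject for every profile. Suppose that Assumptions 1 and 2 hold and that $\sqrt K\kappa^2(\Pi^*)\sigma_1(\Pi^*)\eta_1\le c$ for a small $c$. With probability $1-O(d^{-10})$, there is a permutation matrix $P$ such that*

$$
\|\widehat\Pi-\Pi^*P\|_{2,\infty}\lesssim\kappa^2(\Pi^*)\sigma_1(\Pi^*)\eta_1,\qquad
\|\widehat\Theta-\Theta^*P\|_\infty\lesssim\eta_3+\kappa^2(\Pi^*)\eta_1\|R^{*\top}\|_{2,\infty}.
$$

*If the conditions of Theorem 3 also hold and $\widetilde R$ replaces $\widehat R$ in (3), then $\eta_3^\circ$ replaces $\eta_3$.*

Since $\eta_1\|R^{*\top}\|_{2,\infty}\le\eta_1\sigma_1^*v\le\kappa^*\eta_3$, this result and Corollary 1 imply Theorem 2 of Chen et al. (2024). The membership bound does not involve $\tau$.

### 4.4 Application to Items with Many Categories

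Consider $L$ conditionally independent items with $M$ categories each. One-hot encoding gives $J=ML$.

**Corollary 2.** *Fix $K\ge2$ and assume pure subjects. Suppose that $\|\Theta^*\|_\infty\lesssim1/M$, $\sigma_K^2(\Pi^*)\gtrsim N$ and $\sigma_K^2(\Theta^*)\gtrsim L/M$. If $L\ge C\ell^4$ and $N\ge CM\ell^4$ for a large $C$, then with probability $1-O(d^{-10})$,*

$$
\|\widehat\Pi-\Pi^*P\|_{2,\infty}\lesssim\sqrt{\frac\ell L}+\frac MN,\qquad
\|\widehat\Theta-\Theta^*P\|_\infty\lesssim\frac1M\Big(\sqrt{\frac\ell L}+\sqrt{\frac{M\ell}N}\Big).
$$

*The constants depend on $K$ and on those in the hypotheses.*

In the same model, condition (2) requires $L\gtrsim M^2\ell^4$ and $N\gtrsim M^3\ell^4$.

## 5 Discussion

Two-to-infinity perturbation theory does not need independent blocks. For sub-Gaussian rows, the SVD pays for general dependence through covariance row sums and one volatility term. The first cost is unavoidable in the sense of Theorem 4, while Algorithm 1 removes the second.

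Our results still require independent subjects, and completely unrestricted dependence is covered only under sub-Gaussian tails. The lower bounds concern the right singular subspace. We do not claim that the GoM bounds are optimal in $K$ or $\kappa(\Pi^*)$, since they inherit the error amplification of SPA.

## References

Agterberg, J., Lubberts, Z., and Priebe, C. E. (2022). Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence. *IEEE Trans. Inform. Theory*, 68:4618–4650.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334:495–500.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* arXiv:2201.05142.

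Cape, J., Tang, M., and Priebe, C. E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. *Biometrika*, 106:243–250.

Chen, L., Huang, C., and Gu, Y. (2024). Generalized grade-of-membership estimation for high-dimensional locally dependent data. arXiv:2412.19796.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

Eldridge, J., Belkin, M., and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *Algorithmic Learning Theory*.

Erosheva, E. A., Fienberg, S. E., and Joutard, C. (2007). Describing disability through individual-level mixture models for multivariate binary data. *Ann. Appl. Stat.*, 1(2).

Fan, J., Yan, Y., and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Fan, Z., Ma, R., Paquette, E., and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

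Gillis, N. and Vavasis, S. A. (2013). Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.*, 36:698–714.

Jain, P., Netrapalli, P., and Sanghavi, S. (2013). Low-rank matrix completion using alternating minimization. *STOC*.

Liu, F., Wang, K., and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Z., Wu, D., and Fan, Z. (2024). Nonlinear spiked covariance matrices and signal propagation in deep neural networks. *COLT*.

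Woodbury, M. A., Clive, J., and Garson, A. (1978). Mathematical typology: a grade of membership technique for obtaining disease definition. *Comput. Biomed. Res.*, 11:277–298.

# Supplementary Material

Section S.1 proves Theorem 1, Remark 2 and Corollary 1. Section S.2 proves Theorems 2–4. Section S.3 treats the GoM parameters.

## S.1 Row-wise Perturbation Bounds under General Dependence

### S.1.1 Notations and Cited Inequalities

Put $p=15\ell$. The maximum of at most $d$ absolute values has $L^p$ norm at most twice the largest individual $L^p$ norm. We repeatedly use

$$
(\sigma+b)\ell^2\lesssim\sigma\sqrt N\le\tilde\sigma\sqrt N\le\bar\sigma\sqrt N\le\rho,\qquad \sigma\sqrt J\le\rho,\qquad b\tau=0.\tag{S.1}
$$

**(F1)** For scalar martingale differences $D_i$ and $q\ge2$ (Pinelis, 1994, Theorem 4.1),

$$
\Big\|\sum_iD_i\Big\|_{L^q}\lesssim\sqrt q\,\Big\|\sum_i\mathbb E(|D_i|^2\mid\mathcal F_{i-1})\Big\|_{L^{q/2}}^{1/2}+q\big\|\max_i|D_i|\big\|_{L^q}.
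$$

**(F2)** Let $X$ be a sum of independent centered matrices of norm at most $r$, with both dimensions at most $n$, where $n\ge3$. Put $s_X^2=\|\mathbb EXX^\top\|\vee\|\mathbb EX^\top X\|$ and $\nu^2=\|\operatorname{Cov}(\operatorname{vec}X)\|$. Then

$$
\mathbb E\|X\|\lesssim s_X+\nu\log^{3/2}n+r\log^2n.
$$

This follows by integration and Young's inequality from the norm bound of Brailovskaya and van Handel (2024), restated as Proposition 1 in Chen et al. (2024).

**(F3)** For the same $X$, with probability at least $1-e^{-t}$ (Bousquet, 2002),

$$
\|X\|\le2\mathbb E\|X\|+C(\nu\sqrt t+rt).
$$

**(F4)** Suppose Assumption 1(a) holds. Let $A\in\mathbb R^{N\times m}$ and $A'\in\mathbb R^{J\times m'}$ be deterministic with norms at most $2$. Each of the following holds with probability at least $1-e^{-t}$:

$$
\|A^\top EA'\|\lesssim\tilde\sigma\sqrt{m+m'+t},\qquad \|A^\top E_{:,j}\|\lesssim\sigma\sqrt{m+t},
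$$

$$
\|E_{:,j}^\top EA'-\mathbb E[E_{:,j}^\top EA']\|\lesssim\sigma\tilde\sigma\big(\sqrt{N(m'+t)}+m'+t\big).
$$

These are the Hoeffding and Bernstein inequalities over independent rows, applied on $1/4$-nets (Vershynin, 2018, Sections 2.6, 2.8 and 4.4).

### S.1.2 Tools for the Proof of Theorem 1

This subsection uses Assumption 1 and only the first inequality of Assumption 2.

**Lemma S.1.** *For a constant $C_2\ge1$, the event*

$$
\Omega=\Big\{\|E\|\le C_2\rho,\ \max_j\|E_{:,j}\|\le C_2\sigma\sqrt N\Big\}
$$

*has probability at least $1-e^{-p^2}$. Moreover, with probability $1-O(d^{-10})$,*

$$
\|U^{*\top}EV^*\|\lesssim\tilde\sigma\sqrt{K+\ell}+b\ell^2uv.\tag{S.2}
$$

**Proof.** Take $t=2p^2$ for $\Omega$ and $t=p$ for (S.2). In case (a), the claims follow from (F4), a union bound and $p^2\lesssim N$.

In case (b), apply (F2) and (F3). For $E$, the parameters are $s_X\le\rho$, $\nu\le\tilde\sigma$ and $r=b$, and (S.1) absorbs the lower-order terms. For $U^{*\top}EV^*$, they are $s_X\le\tilde\sigma\sqrt K$, $\nu\le\tilde\sigma$, $r=buv$ and $n=K\vee3$. For a column, use (F3) with $\mathbb E\|E_{:,j}\|\le\sigma\sqrt N$, $\nu\le\sigma$ and $r=b$. ∎

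For $w\in\mathbb C^J$, write $\|w\|_*=\tilde\sigma\|w\|+b\|w\|_\infty$.

**Lemma S.2 (Inequalities for One Row).** *Fix $i,j$, a scalar $a_0\in\mathbb C$, and $w,g\in\mathbb C^J$ with $\|g-e_j\|\le\sigma/\tilde\sigma$. Then*

$$
\|E_iw\|_{L^{2p}}\lesssim\tilde\sigma\sqrt\ell\,\|w\|+b\ell\|w\|_\infty,\qquad \|E_ig\|_{L^{2p}}\lesssim(\sigma+b)\ell,\tag{S.3}
$$

$$
\|(E_ig)(a_0+E_iw)\|_{L^2}\lesssim\sigma(|a_0|+\|w\|_*).\tag{S.4}
$$

*If $Q$ is complex symmetric and $\varphi:\mathbb C\to\mathbb C$ is $2$-Lipschitz and bounded by $2$, then*

$$
\big|\mathbb E[E_{ij}\varphi(E_iQE_i^\top)(a_0+E_iw)]\big|
\lesssim\bar\sigma^2\|w\|_\infty+\sigma\|Q\|\Big(\tau+\frac{\rho^2}{\sqrt N}\Big)(|a_0|+\|w\|_*).\tag{S.5}
$$

**Proof.** *Case (a).* We have $\|E_ig\|_{L^q}\lesssim\sigma\sqrt q$ and $\|E_iw\|_{L^q}\lesssim\tilde\sigma\sqrt q\,\|w\|$. These give (S.3) and, by Cauchy–Schwarz, (S.4).

In (S.5), replace $\varphi(E_iQE_i^\top)$ by the constant $\varphi(\mathbb E[E_iQE_i^\top])$. The resulting expectation has modulus at most $2\bar\sigma^2\|w\|_\infty$. The replacement changes $\varphi$ by $O(\tau\|Q\|)$ in $L^2$. Cauchy–Schwarz and (S.4) bound the resulting error.

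*Case (b).* Write $Z_l=Z_{il}$. Since $\|E_ig\|_{L^2}\le2\sigma$ and $\|g\|_\infty\le2$, (F1) gives (S.3). Put $x_l=Z_lg$ and $y_l=Z_lw$. In the fourth-moment expansion only the three pairings and the diagonal survive, so

$$
\mathbb E\Big|\sum_lx_l\Big|^2\Big|\sum_ly_l\Big|^2
\le3\sum_l\mathbb E|x_l|^2\sum_l\mathbb E|y_l|^2+\sum_l\mathbb E|x_ly_l|^2\lesssim\sigma^2\|w\|_*^2.
$$

This proves (S.4).

For (S.5), expand $E_{ij}=\sum_l(Z_l)_j$. In the $l$th term, replace $E_i$ inside $\varphi$ by $E^\circ=E_i-Z_l$. By independence and centering, that term becomes

$$
\mathbb E\varphi(E^\circ QE^{\circ\top})\cdot\mathbb E[(Z_l)_jZ_lw].
$$

The moduli of these terms sum to at most $2\bar\sigma^2\|w\|_\infty$.

The argument of $\varphi$ changed by $Z_lQZ_l^\top+2E^\circ QZ_l^\top$. Given $Z_l$, this has $L^2$ norm at most $\|Q\|(b\|Z_l\|_1+2\tilde\sigma\|Z_l\|)$, because $\operatorname{Cov}(E^\circ)\preceq\operatorname{Cov}(E_i)$. The conditional $L^2$ norm of $a_0+E_iw$ is at most $|a_0|+\|w\|_*$. Finally, Cauchy–Schwarz and (S.1) give

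$$
\sum_l\mathbb E\big[|(Z_l)_j|(b\|Z_l\|_1+2\tilde\sigma\|Z_l\|)\big]
\le b\bar\sigma^2+2\tilde\sigma\sigma^2\sqrt J\lesssim\frac{\sigma\rho^2}{\sqrt N}.
$$

Together these prove (S.5). ∎

Define

$$
H=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad Y=\begin{pmatrix}U^*&0\\0&V^*\end{pmatrix}.
$$

**Lemma S.3 (Coordinates of the Resolvent).** *There is a constant $C_3\ge4C_2$ with the following property. Let $\lambda\ge C_3\rho$ and $z\in\mathbb C$ with $|z|=1/\lambda$. Fix $(a;c)\in\mathbb R^{N+J}$ of norm $r$. On $\Omega$, put $(x;w)=(I-zH)^{-1}(a;c)$. Let $f_j=(w_j-c_j)\mathbf 1_\Omega$ and*

$$
\Phi=\frac{\sigma\sqrt\ell\,r+(\sigma+b)\ell^2\|a\|_\infty}\lambda+\frac{\rho^2}{\lambda^2}\|c\|_\infty.
$$

*Then, for all $i,j$,*

$$
\|f_j-\mathbb Ef_j\|_{L^p}\lesssim\Phi,\qquad |\mathbb Ef_j|\lesssim\Phi+\frac{\sigma\tau\sqrt N}{\lambda^3}r,\tag{S.6}
$$

$$
\|(x_i-a_i)\mathbf 1_\Omega\|_{L^p}\lesssim\frac{\tilde\sigma\sqrt\ell\,r+b\ell\|c\|_\infty}\lambda+\frac{\rho^2}{\lambda^2}\|a\|_\infty.\tag{S.7}
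$$

**Proof.** Setting any fixed set of rows of $E$ to zero preserves Assumption 1 with the same parameters. Let $F$ be the maximum of $\|f_j\|_{L^p}$ over $j$ and over all these matrices, each with its own event $\Omega$. Since $\|(x;w)\|\le2r$ on $\Omega$, $F$ is finite. The estimates below apply to each such matrix, with constants independent of $C_3$.

*Part I: deleting a row.* A superscript $(i)$ denotes the object formed with row $i$ set to zero. Then $\Omega\subseteq\Omega^{(i)}$, and $\Omega^{(i)}$ is independent of $E_i$. On $\Omega^{(i)}$ put

$$
G_i=(I-z^2E^{(i)\top}E^{(i)})^{-1},\qquad q_i=z^2E_iG_iE_i^\top.
$$

The matrix $G_i$ is symmetric and $\|G_i\|\le2$. On $\Omega$, we have $|q_i|\le2C_2^2\rho^2/\lambda^2\le1/8$.

The equations $x=a+zEw$ and $w=c+zE^\top x$ imply $G_i^{-1}w=c+zE^{(i)\top}a+zE_i^\top x_i$. Hence, on $\Omega$,

$$
w=w^{(i)}+zG_iE_i^\top x_i,\qquad x_i=\frac{a_i+zE_iw^{(i)}}{1-q_i}.\tag{S.8}
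$$

On $\Omega^{(i)}$, the vector $g=G_ie_j$ satisfies

$$
\|g-e_j\|=\|z^2G_iE^{(i)\top}E^{(i)}e_j\|\le C_2\sigma\sqrt N/\lambda\le\sigma/\tilde\sigma.
$$

Thus Lemma S.2 applies conditionally on $E^{(i)}$. Define

$$
\omega=\|c\|_\infty+2F,\qquad m_i=|a_i|+\frac{\tilde\sigma r+b\omega}\lambda,\qquad m=r+\frac{\sqrt N\,b\omega}\lambda.
$$

By the definition of $F$, the variable $\|w^{(i)}\|_\infty\mathbf 1_{\Omega^{(i)}}$ has $L^p$ norm at most $\omega$. Therefore $(|a_i|+\|zw^{(i)}\|_*)\mathbf 1_{\Omega^{(i)}}$ has $L^p$ norm $O(m_i)$. Also $\sum_im_i^2\lesssim m^2$ and $\sum_im_i\lesssim\sqrt N\,m$.

*Part II: the fluctuation.* By (S.8),

$$
|f_j-f_j^{(i)}|\le\frac2\lambda|E_ig|\,|a_i+zE_iw^{(i)}|\,\mathbf 1_{\Omega^{(i)}}+|f_j^{(i)}|\,\mathbf 1_{\Omega^c}.\tag{S.9}
$$

The identity $w_j-c_j=zE_{:,j}^\top x$, applied to $E^{(i)}$, gives $|f_j^{(i)}|\lesssim\sigma\sqrt N\,r/\lambda$. By Lemma S.1, the last term of (S.9) has $L^p$ norm $O(d^{-14}\sigma r/\lambda)$.

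Let $D_i$ be the martingale differences of $f_j$ obtained by revealing the rows in order. Since $f_j^{(i)}$ does not involve $E_i$, subtracting it from $f_j$ leaves $D_i$ unchanged. Conditional Jensen, Minkowski's inequality and (S.4) give

$$
\Big\|\sum_i\mathbb E(|D_i|^2\mid\mathcal F_{i-1})\Big\|_{L^{p/2}}
\le\sum_i\big\|\mathbb E(|f_j-f_j^{(i)}|^2\mid E^{(i)})\big\|_{L^{p/2}}\lesssim\frac{\sigma^2m^2}{\lambda^2}.
$$

Conditional Cauchy–Schwarz and (S.3) give

$$
\big\|\max_i|D_i|\big\|_{L^p}\lesssim\frac{(\sigma+b)\ell}\lambda\Big(\|a\|_\infty+\frac{\tilde\sigma\sqrt\ell\,r+b\ell\omega}\lambda\Big)+\frac{\sigma r}{d^{14}\lambda}.
$$

Applying (F1) and simplifying with (S.1), we obtain

$$
\|f_j-\mathbb Ef_j\|_{L^p}\lesssim\frac{\sigma\sqrt\ell\,r+(\sigma+b)\ell^2\|a\|_\infty}\lambda+\frac{\rho\,b\ell}{\lambda^2}\omega.\tag{S.10}
$$

*Part III: the mean.* Let $\varphi(q)=(1-\pi(q))^{-1}$, where $\pi$ is the projection onto the disc $\{|q|\le1/4\}$. This function meets the conditions of Lemma S.2. By (S.8),

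$$
f_j=z\sum_iE_{ij}\varphi(q_i)(a_i+zE_iw^{(i)})\mathbf 1_\Omega.
$$

Replace $\mathbf 1_\Omega$ by $\mathbf 1_{\Omega^{(i)}}$ in the $i$th term. By (S.4) and Cauchy–Schwarz, the expectation changes by at most

$$
C\lambda^{-1}\sigma\sqrt N\,m\,\mathbb P(\Omega^c)^{1/2}\lesssim\sigma m/\lambda.
$$

Now apply (S.5) conditionally, with $Q=z^2G_i$ and the vector $zw^{(i)}$. This yields

$$
\begin{aligned}
|\mathbb Ef_j|&\lesssim\frac{N\bar\sigma^2}{\lambda^2}\omega+\frac{\sigma(\tau\sqrt N+\rho^2)}{\lambda^3}m+\frac{\sigma m}\lambda\\
&\lesssim\frac{\rho^2}{\lambda^2}\omega+\frac{\sigma r}\lambda+\frac{\sigma\tau\sqrt N}{\lambda^3}r.
\end{aligned}\tag{S.11}
$$

The last step uses $b\tau=0$ and $\sigma\sqrt N\,b\lesssim\rho^2$.

*Part IV: closing the inequality.* Add (S.10) and (S.11), and take the maximum that defines $F$. Then

$$
F\le C\Big(\Phi+\frac{\sigma\tau\sqrt N}{\lambda^3}r\Big)+C\frac{\rho^2}{\lambda^2}F.
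$$

For $C_3$ large, the last term is at most $F/2$. This proves the mean bound in (S.6). If $b=0$, (S.10) is already the fluctuation bound. If $b>0$, then $\tau=0$ and $F\lesssim\Phi$, so (S.10) again gives it.

Finally, (S.8) and (S.3) give

$$
\|(x_i-a_i)\mathbf 1_\Omega\|_{L^p}\lesssim\frac{\rho^2}{\lambda^2}|a_i|+\frac{\tilde\sigma\sqrt\ell\,r+b\ell\omega}\lambda.
$$

By (S.1), $b\ell F\lesssim b\ell\Phi\lesssim\sigma\sqrt\ell\,r+\rho^2\|a\|_\infty/\lambda+b\ell\|c\|_\infty$. This proves (S.7). ∎

**Proposition S.1.** *Fix $\lambda\ge C_3\rho$. With probability $1-O(d^{-10})$, simultaneously for all $k\ge1$, $i\le N$ and $j\le J$,*

$$
\|e_i^\top H^kY\|\lesssim\lambda^k\eta_1(\lambda),\qquad \|e_{N+j}^\top H^kY\|\lesssim\lambda^k\eta_2(\lambda).
$$

**Proof.** Let $\chi_n(z)=e_n^\top\{(I-zH)^{-1}-I\}Y\mathbf 1_\Omega$, and let $\theta\in\mathbb R^{2K}$ be an independent standard Gaussian vector. Every fixed complex row vector $\chi$ satisfies $\sqrt p\,\|\chi\|\lesssim\|\chi\theta\|_{L^p(\theta)}$.

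For $(a;c)=Y\theta$, the $L^p(\theta)$ norms of $r$, $\|a\|_\infty$ and $\|c\|_\infty$ are $O(\sqrt{K+\ell})$, $O(\sqrt\ell\,u)$ and $O(\sqrt\ell\,v)$. Fubini's theorem, (S.7) and the first part of (S.6) therefore give, for $|z|=1/\lambda$,

$$
\big\|\,\|\chi_i(z)\|\,\big\|_{L^p}\lesssim\eta_1(\lambda),\qquad
\big\|\,\|\chi_{N+j}(z)-\mathbb E\chi_{N+j}(z)\|\,\big\|_{L^p}\lesssim\eta_2(\lambda).
$$

The second part of (S.6), applied to every deterministic unit $\theta$, gives $\|\mathbb E\chi_{N+j}(z)\|\lesssim\eta_2(\lambda)$.

Let $A_n$ be the average of $\|\chi_n(z)\|$ over the circle $|z|=1/\lambda$. By Minkowski's inequality, it obeys the same $L^p$ bound. By Markov's inequality, it exceeds $e$ times that bound with probability at most $d^{-15}$.

On $\Omega$, we have $\chi_n(z)=\sum_{k\ge1}z^ke_n^\top H^kY$. Cauchy's formula gives $\|e_n^\top H^kY\|\le\lambda^kA_n$ for every $k$. A union bound over $n$ completes the proof. ∎

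### S.1.3 Proof of Theorem 1

Take $\lambda=\sigma_K^*/4$ and $\delta=\rho/\sigma_K^*$. Work on the events of Lemma S.1 and Proposition S.1. Weyl's inequality gives $\sigma_K(R)\ge2\lambda$.

*Part I: the singular subspaces.* Stack $\Psi=(U;V)$. The singular vector equations read

$$
\Psi\Lambda=H\Psi+(R^*V;\,R^{*\top}U).
$$

The columns of the last term lie in the range of $Y$. Thus $\Psi-H\Psi\Lambda^{-1}=YT$ for a matrix $T$ with $\|T\|\le\sqrt2(1+\|E\|/(2\lambda))\le2$. Iteration gives

$$
\Psi=\sum_{k\ge0}H^kYT\Lambda^{-k}.\tag{S.12}
$$

Multiply by $H$, apply Proposition S.1, and sum the geometric series. Since $H\Psi=(EV;E^\top U)$,

$$
\|EV\|_{2,\infty}\lesssim\lambda\eta_1(\lambda),\qquad \|E^\top U\|_{2,\infty}\lesssim\lambda\eta_2(\lambda).\tag{S.13}
$$

Let $P_U=U^*U^{*\top}$ and $P_V=V^*V^{*\top}$. Put $\Delta_U=(I-P_U)EV$ and $\Delta_V=(I-P_V)E^\top U$. Then

$$
U=P_UU+\Delta_U\Lambda^{-1},\qquad V=P_VV+\Delta_V\Lambda^{-1}.\tag{S.14}
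$$

In particular, the sines of all principal angles are $O(\delta)$. It follows that $\|U^{*\top}EV\|$ and $\|V^{*\top}E^\top U\|$ are at most $t+C\rho\delta$, where $t=\|U^{*\top}EV^*\|$. By (S.2), $ut\lesssim\alpha$ and $vt\lesssim\gamma$. With (S.13), this yields

$$
\|\Delta_U\|_{2,\infty}\lesssim\sigma_K^*\eta_1,\qquad \|\Delta_V\|_{2,\infty}\lesssim\sigma_K^*\eta_2.\tag{S.15}
$$

Now

$$
UU^\top U^*-U^*=U^*(U^{*\top}UU^\top U^*-I)+\Delta_U\Lambda^{-1}U^\top U^*.
$$

The matrix in parentheses has norm $O(\delta^2)$, so every row on the right has norm $O(\eta_1)$. If $O$ is the orthogonal polar factor of $U^\top U^*$, then also $\|U^{*\top}UO-I\|\lesssim\delta^2$. This gives $\operatorname{dist}(U,U^*)\lesssim\eta_1$. The argument for $V$ is identical.

*Part II: the entrywise error.* By (S.14),

$$
\widehat R-R^*=P_U(\widehat R-R^*)P_V+\Delta_UV^\top P_V+P_UU\Delta_V^\top+\Delta_U\Lambda^{-1}\Delta_V^\top.\tag{S.16}
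$$

By (S.15), the last three terms have entries $O(\eta_3)$.

For the first term, note that $R-\widehat R=(I-UU^\top)(R-\widehat R)(I-VV^\top)$ has norm at most $\|E\|$. Hence $\|U^{*\top}(\widehat R-R^*)V^*\|\le t+C\rho\delta^2$. The entries of the first term are therefore at most $uv(t+C\rho\delta^2)\lesssim\eta_3$. ∎

**Proof of Remark 2.** Take $\lambda=C_3\rho$, and let $U,\Lambda,V$ consist of the singular triplets above $2\lambda$. Relations (S.12)–(S.14) and (S.16) remain valid. Since $u\|E\|\lesssim\rho\eta_1(\rho)$, we get $\|\Delta_U\|_{2,\infty}\lesssim\rho\eta_1(\rho)$. Likewise $\|\Delta_V\|_{2,\infty}\lesssim\rho\eta_2(\rho)$. Finally, $\|\widehat R-R^*\|\le2\lambda+\|E\|$, so the first term of (S.16) has entries $O(\rho uv)=O(\eta_3(\rho))$. ∎

**Proof of Corollary 1.** Take the zero-padded blocks as the $Z_{il}$. Assumption 1(b) holds with $b=MB$ and, by Cauchy–Schwarz, $\bar\sigma^2=M\sigma^2$.

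In the unbounded version, Chen et al. (2024) assume a bounded centered block matrix $E'$ with $\|\operatorname{Cov}(E_i')\|\lesssim\tilde\sigma^2$ and $\mathbb P(E_{ij}\ne E'_{ij})=O(d^{-22})$. By (2), $\operatorname{Var}(E'_{ij})\le\sigma^2+O(B^2d^{-22})\lesssim\sigma^2$. We may therefore work with $E'$, at a cost of $O(d^{-20})$ in probability.

Since $u\ge N^{-1/2}$ and $\sigma\le\tilde\sigma\le MB$, condition (2) gives the first part of Assumption 2. It also gives $\alpha\lesssim\tilde\sigma\sqrt{K+\ell}$ and $\gamma\lesssim\sigma\sqrt{K+\ell}$. As $\rho\asymp\sigma\sqrt{MN+J}$, the two displayed bounds follow.

Next, $\sqrt{K+\ell}\lesssim\sqrt\ell\min(\sqrt N\,u,\sqrt J\,v)$. Thus $\eta_1\lesssim\rho\sqrt\ell\,u/\sigma_K^*$ and $\eta_2\lesssim\rho\sqrt\ell\,v/\sigma_K^*$, so $\eta_3\lesssim\rho\ell uv\lesssim\xi_3/\kappa^*$. Under (1), we also have $\sigma^2MN/\sigma_K^*\lesssim\sigma\sqrt N$ and $\sigma^2J/\sigma_K^*\lesssim\sigma\sqrt J$. These give $\eta_1\lesssim\xi_1$ and $\eta_2\lesssim\xi_2$. ∎

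## S.2 Proofs for Theorems 2–4

### S.2.1 Proof of Theorem 2

The covariance of each row is $I_J$. Conditioning on $\zeta_{i1}$ and using Khintchine's inequality gives $\|E_iy\|_{L^q}\le3\sqrt q\,\|y\|$.

Given $\zeta_{i1}$, a quadratic form with $\|Q\|\le1$ has variance $O(J)$ and mean $Q_{11}+(1+\varepsilon\zeta_{i1})\sum_{j\ge2}Q_{jj}$. Its total variance is therefore $O(J+\varepsilon^2J^2)$. For $Q=I$, the variance equals $\varepsilon^2(J-1)^2$. Hence $\tau\asymp\varepsilon J$.

Use (S.12) with $T=(T_1,T_2)^\top$, and write $\hat s=\sigma_1(R)\asymp s$. For $C_0$ large, $|V^\top V^*|\ge1/2$ and

$$
|T_1|=|U^{*\top}(U-EV/\hat s)|\ge1/2.
$$

Put $\zeta=E_{:,1}$. Since $V_1^*=0$, coordinate $N+1$ of (S.12) is

$$
V_1=T_1\frac{\zeta^\top U^*}{\hat s}+T_2\frac{\zeta^\top EV^*}{\hat s^2}+T_1\frac{\zeta^\top EE^\top U^*}{\hat s^3}+r_4.
$$

Proposition S.1 with $\lambda=C_3\rho$ bounds the sum $r_4$ of the terms with $k\ge4$:

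$$
|r_4|\lesssim\frac{\rho^4}{s^4}\eta_2(\rho)\lesssim\frac\gamma s+\frac{\rho^2}{s^2}v+\frac\rho s\cdot\frac{\tau\sqrt N}{s^3}.
$$

Direct computation gives $\mathbb E(\zeta^\top U^*)^2=1$ and $\mathbb E(\zeta^\top EV^*)^2=N$. Also,

$$
\zeta^\top EE^\top U^*=N\zeta^\top U^*+\sum_{j\ge2}(\zeta^\top E_{:,j})(U^{*\top}E_{:,j}).
$$

Given $\zeta$, the summands are independent, with mean $\zeta^\top U^*+\varepsilon\sqrt N$ and second moment $O(N)$. Consequently,

$$
\big\|\zeta^\top EE^\top U^*-\varepsilon(J-1)\sqrt N\big\|_{L^2}\lesssim N+J\lesssim s^2.
$$

By Chebyshev's inequality, with probability at least $0.9-O(d^{-10})$,

$$
|V_1|\ge\Big(c-C\frac\rho s\Big)\frac{\tau\sqrt N}{s^3}-C\Big(\frac\gamma s+\frac{\rho^2}{s^2}v\Big).
$$

Take $C_0$ large. The first coordinate of $VV^\top V^*-V^*$ is $V_1(V^\top V^*)$, which proves the theorem. The same lower bound holds for $\operatorname{dist}(V,V^*)\ge|V_1|$. ∎

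### S.2.2 Proof of Theorem 3

The matrix Chernoff inequality (Tropp, 2012) gives, for each fold $I$,

$$
\mathbb P\big(\lambda_{\min}(U_{I,:}^{*\top}U_{I,:}^*)<1/6\big)\le K\exp\{-1/(24u^2)\}\le d^{-11}.
$$

Condition on a split for which none of these three events occurs. Note that $N\ge K/u^2\gtrsim K+\ell$. By (F4), $\|E\|\lesssim\rho$ with the required probability. Put

$$
\delta=\rho/\sigma_K^*,\qquad \epsilon=\tilde\sigma\sqrt{K+\ell}/\sigma_K^*+\delta^2\lesssim\delta.
$$

*Part I: the initializer.* The signal in the first fold has $K$th singular value at least $\sigma_K^*/\sqrt6$. As in (S.14), $\|W_0-V^*O\|\le1/4$ for some orthogonal $O$. Thus $V^*O$ is feasible in Step 3, and

$$
\|W\|_{2,\infty}\le v,\qquad \|W\|\le5/4,\qquad \sigma_K(V^{*\top}W)\ge1/2.
$$

*Part II: the second fold.* Condition on the first fold, and write $E_\circ=E_{I_2,:}$. Factor $R^*_{I_2,:}=U_\circ\Gamma V^{*\top}$, where $U_\circ$ has orthonormal columns. Since $\Gamma^\top\Gamma\succeq\Lambda^{*2}/6$, we have $\|\Lambda^*\Gamma^{-1}\|\le\sqrt6$.

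The range of $R_{I_2,:}W$ is that of

$$
A=U_\circ+E_\circ W(\Gamma V^{*\top}W)^{-1},\qquad \|A-U_\circ\|\lesssim\delta.
$$

Since $R_{I_2,:}^\top A=V^*\Gamma^\top U_\circ^\top A+E_\circ^\top A$, the range of $\widetilde V$ is that of

$$
X=V^*+Z\Lambda^{*-1},\qquad Z=E_\circ^\top A\,(U_\circ^\top A)^{-1}\Gamma^{-\top}\Lambda^*.
$$

The factor to the right of $E_\circ^\top A$ has bounded norm. Each row of the conditional mean of $E_\circ^\top E_\circ W$ has norm at most $N\bar\sigma^2v$. Therefore (F4) gives, with probability $1-O(d^{-10})$,

$$
\|Z\|_{2,\infty}\lesssim\sigma\sqrt{K+\ell}+\frac{N\bar\sigma^2v+\sigma\tilde\sigma\sqrt{N(K+\ell)}}{\sigma_K^*}\lesssim\sigma_K^*\eta_2^\circ,
$$

together with $\|Z\|\lesssim\rho$ and $\|V^{*\top}Z\|\lesssim\sigma_K^*\epsilon$.

It follows that $\|X^\top X-I\|\lesssim\epsilon$. The conclusions do not depend on the choice of basis, so take $\widetilde V=X(X^\top X)^{-1/2}$. Since $v\epsilon\le\eta_2^\circ$,

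$$
\|\widetilde V-V^*\|_{2,\infty}\lesssim\eta_2^\circ,\qquad
\|\widetilde V^\top V^*-I\|\lesssim\epsilon,\qquad
\|\widetilde V^\top Z\|\lesssim\sigma_K^*\epsilon.
$$

These imply both subspace bounds.

*Part III: the third fold.* Since $(I-\widetilde V\widetilde V^\top)X=0$,

$$
\|(I-\widetilde V\widetilde V^\top)V^*\Lambda^*\|_{2,\infty}=\|(I-\widetilde V\widetilde V^\top)Z\|_{2,\infty}\lesssim\sigma_K^*\eta_2^\circ.
$$

For $i\in I_3$, the row $E_i$ is independent of $\widetilde V$. By (F4), $\|E_i\widetilde V\|\lesssim\alpha$ for all such $i$, with the required probability. Finally,

$$
\widetilde R_{i,:}-R^*_{i,:}=E_i\widetilde V\widetilde V^\top-U^*_{i,:}\Lambda^*V^{*\top}(I-\widetilde V\widetilde V^\top).
$$

Its entries are $O(\alpha(v+\eta_2^\circ)+u\sigma_K^*\eta_2^\circ)=O(\eta_3^\circ)$. Take a union bound over the three cyclic orders. ∎

### S.2.3 Proof of Theorem 4

The function $\operatorname{dist}$ is a pseudometric. It is at least the difference between the norms of any two corresponding rows.

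Put $n=\lceil4/v_0^2\rceil$, so that $4\le n\le5/v_0^2$ and $Kn\le J/2$. Let $V_0$ have $K$ columns with disjoint supports, each equal to $n^{-1/2}$ on $n$ coordinates. At least $J/2$ rows of $V_0$ vanish.

*Part I: the covariance term.* We use the familiar confounding of a factor with the noise covariance. Put $\epsilon=\sigma^2N/(16s^2)$. Obtain $V_1$ from $V_0$ by replacing two nonzero entries of the first column by $\sqrt{(1\pm\epsilon)/n}$. Then $V_1$ has orthonormal columns, $\|V_1\|_{2,\infty}\le v_0$, and $\operatorname{dist}(V_0,V_1)\gtrsim\epsilon v_0$.

For the two first columns $x,y$, write $xx^\top-yy^\top=(x-y)x^\top+y(x-y)^\top$. This shows that the absolute row sums of $V_0V_0^\top-V_1V_1^\top$ are at most $2\epsilon$. Hence

$$
\Sigma_0=\frac{\sigma^2}2I,\qquad \Sigma_1=\Sigma_0+\frac{4s^2}N(V_0V_0^\top-V_1V_1^\top)
$$

are positive semidefinite, with absolute row sums at most $\sigma^2$.

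Under hypothesis $h\in\{0,1\}$, take $R^*=2sN^{-1/2}GV_h^\top$, where $G\in\mathbb R^{N\times K}$ is standard Gaussian. Take independent noise rows $\mathcal N(0,\Sigma_h)$. The law of $R$ is the same under both hypotheses. Under one of them, any estimator therefore has error at least $\operatorname{dist}(V_0,V_1)/2$ with probability at least $1/2$.

With probability at least $0.9$, we have $\sigma_K(G)\ge\sqrt N/2$ and $\|G\|_{2,\infty}^2\lesssim K+\ell$. For such $G$, the conditional model lies in $\mathcal P$. Some model in $\mathcal P$ thus has error at least $c\sigma^2Nv_0/s^2$ with probability at least $0.4$.

*Part II: the first-order term.* Fix $U_0$ with orthonormal columns and $\|U_0\|_{2,\infty}^2\le1/(300\ell)$, which exists by Part I. Use independent $\mathcal N(0,\sigma^2)$ noise.

Let $A$ be supported on the zero rows of $V_0$, with $\|A\|\le1/2$ and $\|A\|_{2,\infty}\le v_0$. The model $R^*=sU_0(V_0+A)^\top$ lies in $\mathcal P$. Its right singular subspace has orthonormal basis

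$$
V_A=(V_0+A)(I+A^\top A)^{-1/2}.
$$

The Kullback–Leibler divergence between two such models is $s^2\|A-A'\|_F^2/(2\sigma^2)$.

First take $A=te_je_1^\top$, with $j$ ranging over the zero rows and $t=\min\{v_0/2,\ c\sigma\sqrt{\log J}/s\}$. Comparing row norms shows that these bases are $t/2$-separated. The divergences are at most $c^2\log J$. For small $c$, Fano's inequality gives error at least $t/4$ with probability at least $1/3$.

Next let $P_A=V_AV_A^\top$. We have $(I-P_A)(V_0+A')=(I-P_A)(A'-A)$ and $\|P_A(A'-A)\|_F\le\frac12\|A'-A\|_F$. Hence

$$
\tfrac12\|A-A'\|_F\le2\|(I-P_A)V_{A'}\|_F\le2\sqrt J\operatorname{dist}(V_A,V_{A'}).
$$

At least half of the sign matrices on the zero rows have norm at most $C\sqrt J$. Greedy packing in Hamming distance selects $e^{c'JK}$ of them that differ pairwise in at least a quarter of their entries.

Multiply these matrices by $c\sigma/s$. The resulting $A$ are admissible, have divergences at most $2c^2JK$, and give bases separated by a constant multiple of $\sigma\sqrt K/s$. For small $c$, Fano's inequality gives an error of this order with probability at least $1/3$. The largest of the three lower bounds proves the theorem. ∎

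## S.3 Proofs for Theorem 5 and Corollary 2

We use the following form of Theorem 3 in Gillis and Vavasis (2013). Suppose that $T$ is invertible and

$$
\|X-\Pi^*T\|_{2,\infty}\le\epsilon\le\frac{c\,\sigma_K(T)}{\sqrt K\,\kappa^2(T)}.
$$

Then, after relabeling, the rows of $X$ selected by SPA lie within $C\kappa^2(T)\epsilon$ of the rows of $T$.

**Proof of Theorem 5.** The reduction follows Chen et al. (2024). Put $T=U^*_{S,:}$. Then $U^*=\Pi^*T$, so the singular values of $T$ are the reciprocals of those of $\Pi^*$.

SPA and $\widehat\Pi$ are invariant under rotations of $U$. By Theorem 1, we may therefore assume $\|U-U^*\|_{2,\infty}\lesssim\eta_1$. After relabeling, $\widehat T=U_{\widehat S,:}$ satisfies $\|\widehat T-T\|_{2,\infty}\lesssim\kappa^2(\Pi^*)\eta_1$. The smallness hypothesis then gives $\|\widehat T^{-1}\|\le2\sigma_1(\Pi^*)$. Since the rows of $\Pi^*$ are probability vectors, the first bound follows from

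$$
\widehat\Pi-\Pi^*=\{(U-U^*)+\Pi^*(T-\widehat T)\}\widehat T^{-1}.
$$

For the second bound, write

$$
\widehat\Theta^\top-\Theta^{*\top}=(\widehat R-R^*)_{\widehat S,:}+(U^*_{\widehat S,:}-T)\Lambda^*V^{*\top}.
$$

The rows of $U^*_{\widehat S,:}-T$ have norm $O(\kappa^2(\Pi^*)\eta_1)$, and the $j$th column of $\Lambda^*V^{*\top}$ has norm $\|R^*_{:,j}\|$. Theorem 1 bounds the first term. With $\widetilde R$ in place of $\widehat R$, use Theorem 3 instead. ∎

**Proof of Corollary 2.** Let $Z_{il}$ be the centered one-hot vector of item $l$. Then $\|Z_{il}\|_1\le2$ and $\mathbb E|E_{ij}|\le2R^*_{ij}\lesssim1/M$. Assumption 1(b) holds with $b=2$ and $\sigma^2=\tilde\sigma^2=\bar\sigma^2\asymp1/M$.

The hypotheses and $\sigma_K^*\le\|R^*\|_F$ give

$$
\sigma_K^{*2}\asymp\frac{NL}M,\qquad \|R^{*\top}\|_{2,\infty}\lesssim\frac{\sqrt N}M,\qquad
u\le\frac1{\sigma_K(\Pi^*)}\lesssim\frac1{\sqrt N},\qquad
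v\le\frac{\|R^{*\top}\|_{2,\infty}}{\sigma_K^*}\lesssim\frac1{\sqrt{ML}}.
$$

Thus $\rho^2/\sigma_K^{*2}\asymp1/L+M/N$, Assumption 2 holds, and $\alpha\vee\gamma\lesssim\sqrt{\ell/M}$. Substitution yields

$$
\eta_1\lesssim\frac1{\sqrt N}\Big(\sqrt{\frac\ell L}+\frac MN\Big),\qquad
\eta_2\lesssim\frac1{\sqrt{ML}}\Big(\sqrt{\frac{M\ell}N}+\frac1L\Big),\qquad
\eta_3\lesssim\frac1M\Big(\sqrt{\frac\ell L}+\sqrt{\frac{M\ell}N}\Big).
$$

Since $\sigma_1(\Pi^*)\le\sqrt N$ and $\kappa(\Pi^*)\lesssim1$, Theorem 5 applies and gives both bounds. ∎
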